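# Lower Bounds for Reweighted Estimation with the Elliptical Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many reweighted sample covariances, or *passes*, are needed to maximize the elliptical gamma likelihood over the scatter matrix. We treat the concave case with $\kappa=2a-q\ge1$, where $a$ is the shape parameter and $q$ the dimension, and take the worst case over dimensions and data. To reach accuracy $e^{-L}$ with $L\ge24$, every deterministic, orthogonally equivariant method needs $\Omega(\kappa^{1/3}L^{2/3})$ passes if $L\le\kappa$, and $\Omega(L/\log(eL/\kappa))$ passes if $L\ge\kappa$. A Newton method attains both bounds when the sample covariance is within a small constant of optimal in average log-likelihood. On arbitrary data it needs $O(\kappa^{5/6})$ additional passes. Polynomial dependence on $\kappa$ persists without equivariance: on weighted data, every deterministic reweighting method needs $\Omega(\kappa^{1/62})$ passes to reach a small constant accuracy, even with arbitrary weights and exact arithmetic.

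## 1 Introduction

Scatter matrices of non-Gaussian models are usually fitted by reweighting. One gives each observation a weight, forms the weighted sample covariance, and uses it to choose new weights. For large samples, these passes over the data account for most of the cost.

We study this cost for the mean-zero *Elliptical Gamma Distribution* (EGD), whose density on $\mathbb R^q$ is

$$p(x;\Sigma,a,b)\propto|\Sigma|^{-1/2}(x^\top\Sigma^{-1}x)^{a-q/2}\exp(-x^\top\Sigma^{-1}x/b).$$

The number $\kappa=2a-q$ measures the departure from a Gaussian. For $\kappa=0$, one pass gives the maximum likelihood (ML) estimate.

Hosseini, Sra, Theis and Bethge [1] proposed fixed-point algorithms for this estimate, without giving a convergence rate. Their algorithm for the concave case $\kappa>0$ is fast in experiments, but it slows down as $\kappa$ grows. In their Figure 3 it is eventually overtaken by Riemannian conjugate gradients. We ask how much of this slowdown any algorithm must suffer.

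### 1.1 Summary of main results

Throughout, $\kappa\ge1$. Let

$$\psi(T)=T\log\bigl(1+\sqrt{T/\kappa}\bigr),\qquad 
N(L)=\psi^{-1}(L)\asymp\begin{cases}\kappa^{1/3}L^{2/3},&1\le L\le\kappa,\\ L/\log(eL/\kappa),&L\ge\kappa.\end{cases}$$

We prove three results about deterministic reweighting methods, which Section 2 defines precisely.

1. Orthogonally equivariant methods need $\Omega(N(L))$ passes to reach accuracy $e^{-L}$, for $L\ge24$ (Theorem 2 and Corollary 7). This covers the fixed-point and manifold methods compared in [1] when they start from the sample covariance. The bound holds even on *warm* data, for which that start is nearly optimal.
2. On warm data, $O(N(L))$ passes suffice, so the first bound is sharp up to a constant factor. On all data, $O(\kappa^{5/6}+N(L))$ passes suffice (Theorem 5).
3. Without equivariance, $\Omega(\kappa^{1/62})$ passes are still needed to reach a small constant accuracy on weighted data (Theorem 8).

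The upper bounds hold in every dimension. In the lower bounds, the dimension is chosen as a function of $\kappa$ and the number of passes.

## 2 Background

A *weighted data set* is a finitely supported probability measure $\mu$ on $\mathbb R^q\setminus\{0\}$ whose support spans $\mathbb R^q$. Ordinary samples give rational masses. General masses occur in the M-step for EGD mixtures [1, Section 5].

After rescaling the data we may take $b=2$. Put

$$R(w)=\int w(x)\,xx^\top d\mu(x),\qquad B=R(1).$$

In terms of $S=\Sigma^{-1}$, minus twice the average log-likelihood is, up to a constant,

$$F(S)=\operatorname{tr}(BS)-\log\det S-\kappa\int\log(x^\top Sx)\,d\mu(x).\tag{2.1}$$

This function is strictly convex and tends to infinity at the boundary of its domain and at infinity. We denote its minimizer by $S^*$ and measure accuracy by $\operatorname{gap}(S)=F(S)-F(S^*)$.

The best multiple of the inverse sample covariance is $S_0=(1+\kappa/q)B^{-1}$. We call the data *warm* if $\operatorname{gap}(S_0)\le1/200$.

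A *reweighting method* knows $q$ and $\kappa$. In pass $t$ it chooses any function $w_t:\mathbb R^q\setminus\{0\}\to\mathbb R$, depending deterministically on the earlier answers, and receives $R(w_t)$ exactly. Finally it outputs a matrix $\hat S\succ0$. Computation between passes is free.

The method is *equivariant* if, for every orthogonal $U$, replacing each observation $x$ by $Ux$ replaces each $w_t$ by $w_t\circ U^\top$ and $\hat S$ by $U\hat SU^\top$.

Once $B$ is known, one pass gives the gradient

$$\nabla F(S)=B-S^{-1}-\kappa R(1/x^\top Sx).$$

A Hessian-vector product also takes one pass. So does a function value, because $\int f\,d\mu=\operatorname{tr}R(f/|x|^2)$. In coordinates where $B=I$, the concave iteration of [1] is

$$S\mapsto I+\kappa S^{1/2}R(1/x^\top Sx)S^{1/2}.$$

### 2.1 ML estimation

The classical reweighting algorithm is analyzed by Kent and Tyler [2], and faster variants appear in [1, 3, 4]. For Tyler's estimator, quantitative convergence guarantees are given in [5, 6, 7]. We know of no published lower bound for a general class of algorithms on the EGD likelihood.

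Oracle lower bounds are known for smooth convex functions [8, 9], geodesically convex functions [10] and entropy-smooth functions [11]. Their hard instances are not of the form (2.1). We borrow the tridiagonal chain and the resisting oracle from [8, 9], and must realize both with actual data.

The closest precedent for the exponent $1/3$ concerns quadratics whose Hessian has bounded trace. Spielman and Woo [12] derived it for conjugate gradients from the analysis of Axelsson and Lindskog [13]. Liu et al. [14] give upper and lower bounds for such spectral classes. Our upper bound combines that argument with standard Newton path following [9]. The lower bounds for the likelihood are our main contribution.

### 2.2 Local geometry

For symmetric $E$, the Hessian of $F$ defines the norm

$$\|E\|_S^2=\|S^{-1/2}ES^{-1/2}\|_F^2+\kappa\int\Bigl(\frac{x^\top Ex}{x^\top Sx}\Bigr)^2d\mu.\tag{2.2}$$

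In particular, $\|E\|_S\ge\|E\|_F/2$ whenever $S\preceq2I$. Write $\|\cdot\|_S^*$ for the dual norm, and put $\lambda(S)=\|\nabla F(S)\|_S^*$ and $\phi(t)=t-\log(1+t)$.

**Proposition 1.** *Let $S\succ0$ and $\lambda=\lambda(S)$.*

*(i) We have $\operatorname{gap}(S)\ge\phi(\lambda)$ and $\operatorname{gap}(S)\ge\phi(\|S-S^*\|_{S^*})$.*

*(ii) If $\lambda\le1/2$, then $\operatorname{gap}(S)\le\lambda^2$ and $\|S-S^*\|_S\le\lambda/(1-\lambda)$.*

*(iii) If $t=\|E\|_S<1$, then $S+E\succ0$ and*

$$\lambda(S+E)\le\frac{\|\nabla F(S)+\nabla^2F(S)E\|_S^*}{1-t}+\frac{t^2}{(1-t)^2}.$$

*Proof.* The eigenvalues of $S^{-1/2}ES^{-1/2}$ and the ratios $x^\top Ex/x^\top Sx$ are at most $\|E\|_S$ in absolute value. Hence $|D^3F(S)[E,E,E]|\le2\|E\|_S^3$, so $F$ is self-concordant. The three statements hold for every such function [9, Section 4.1]. ∎

Below, $c$, $C$ and all implied constants are absolute.

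## 3 A lower bound for equivariant methods

**Theorem 2.** *For every $\kappa\ge1$ and integer $T\ge1$, there is a warm, unweighted sample in dimension $q=4T$ on which every equivariant reweighting method with at most $T$ passes has*

$$\operatorname{gap}(\hat S)\ge10^{-5}e^{-80\psi(T)}.$$

We place the coordinates on a cycle, with indices modulo $q$. The sample consists of $n_0$ copies of each of the $2q$ vectors $\ell_1(e_i\pm e_{i+1})$, and one further point $\ell_2e_0$. Put

$$\eta=\tfrac1{30},\qquad\alpha=\frac{\kappa}{2qn_0+1},\qquad r=2n_0\alpha\ge\frac\kappa{2q},$$

and take $n_0$ so large that $\alpha\le\eta^2/q$. For a parameter $\beta\ge0$, choose the lengths $\ell_1,\ell_2$ so that

$$B=(1+r)I+(\alpha+\beta)e_0e_0^\top.$$

The proof rests on two lemmas. The first shows that the influence of the extra point travels along the cycle by one edge per pass.

**Lemma 3.** *After at most $T$ passes of an equivariant method, the entries $\hat S_{ii}$ with $T\le i\le3T$ are equal.*

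*Proof.* Let $V_t=\operatorname{span}\{e_i:t\le i\le q-t\}$. Let $G_t$ be the group generated by the coordinate sign changes and the orthogonal maps of $V_t$. Then $G_0=O(q)$ and $G_{t+1}\subset G_t$.

Suppose the first $t$ answers are invariant under $G_t$. Transforming the data by an element of $G_t$ leaves these answers unchanged, so determinism and equivariance force $w_{t+1}$ to be $G_t$-invariant.

Thus $w_{t+1}$ agrees on the two vectors of each edge, which makes $R(w_{t+1})$ diagonal. It also has one common value on all edge vectors in $V_t$, which makes the diagonal entries with $t+1\le i\le q-t-1$ equal. Hence the first $t+1$ answers are invariant under $G_{t+1}$.

By induction, all answers are invariant under $G_T$, and so is the output. ∎

The second lemma shows that the ML solution oscillates all around the cycle.

**Lemma 4.** *One can choose $\beta$ so that the sample is warm and $S^*=\operatorname{Diag}(s_i)$, where*

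$$s_i=1-(-1)^iu_i,\qquad \frac{\eta}{\sqrt q}\,e^{-40\psi(T)}\le u_i\le\frac\eta{\sqrt q}.$$

*Proof.* The objective is invariant under sign changes and under the reflection $i\mapsto-i$. Its minimizer is therefore diagonal, with $s_{-i}=s_i$. On diagonal matrices, up to a constant,

$$F=(1+r)\sum_is_i+(\alpha+\beta)s_0-\sum_i\log s_i-\alpha\log s_0-r\sum_i\log\frac{s_i+s_{i+1}}2.$$

Define $u_i$ by $s_i=1-(-1)^iu_i$, and set

$$J_i=\frac r2\,\frac{u_i-u_{i+1}}{s_i+s_{i+1}}.$$

The stationarity equations become

$$\frac{u_i}{s_i}+J_i-J_{i-1}=\mathbf 1\{i=0\}\Bigl(\beta-\frac{\alpha u_0}{s_0}\Bigr).\tag{3.1}$$

*Choice of $\beta$.* The minimizer depends continuously on $\beta$ and equals $I$ at $\beta=0$. Pairing $\nabla F(S^*)=0$ with $S^*$ gives $\operatorname{tr}(BS^*)=q+\kappa$, so $s_0\to0$ as $\beta\to\infty$. We may thus choose $\beta$ so that $u_0=\eta/\sqrt q$.

Let $m=q/2$. Reflection gives $J_m=-J_{m-1}$, so $2J_{m-1}=u_m/s_m$. Going downward in (3.1), all $u_i$ and $J_i$ with $0\le i<m$ have the sign of $u_m$. It follows that

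$$u_0\ge u_1\ge\dots\ge u_m>0,\qquad \tfrac12\le s_i\le\tfrac32.$$

*Slow decay.* Put $\omega=\sqrt{12/r}$. Put $K_i=6J_i/r$ for $0\le i<m$, and $K_m=0$. For $1\le i\le m$, equation (3.1) and the definition of $J_i$ give

$$K_{i-1}\le K_i+\omega^2u_i,\qquad u_{i-1}\le u_i+K_{i-1}.$$

So $\max(u_i,K_i/\omega)$ grows by a factor of at most $(1+\omega)^2$ when $i$ decreases by one. Since $\omega\le10\sqrt{T/\kappa}$, we obtain

$$u_0\le(1+\omega)^{4T}u_m\le e^{40\psi(T)}u_m.$$

*The sample is warm.* Summing (3.1) over the cycle gives $\beta\le2(q+\alpha)u_0\le3qu_0$. As $\nabla F(I)=\beta e_0e_0^\top$, convexity yields

$$\operatorname{gap}(I)\le\beta u_0\le3\eta^2.$$

Let $\gamma=(\alpha+\beta)/(1+r)$, so that $\gamma\le q$. The matrix $(1+r)B^{-1}$ differs from $I$ only in its entry $(0,0)$, which is $s=1/(1+\gamma)$. Using $(1+s)/2\ge\sqrt s$, we get

$$F((1+r)B^{-1})-F(I)\le-(1+r)\gamma+(1+r+\alpha)\log(1+\gamma)\le\alpha\gamma\le\eta^2.$$

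Since $S_0$ is the best multiple of $B^{-1}$, we conclude that $\operatorname{gap}(S_0)\le4\eta^2<1/200$. ∎

*Proof of Theorem 2.* The indices $T,\dots,3T$ contain $T$ disjoint adjacent pairs. On each pair the diagonal entries of $\hat S$ agree, while those of $S^*$ differ by $u_i+u_{i+1}$. Hence

$$\|\hat S-S^*\|_F^2\ge2T\min_iu_i^2\ge\tfrac12\eta^2e^{-80\psi(T)}.$$

We have $S^*\preceq2I$. The function $\phi$ is increasing, and $\phi(t)\ge t^2/4$ on $[0,1]$. Proposition 1(i) therefore gives $\operatorname{gap}(\hat S)\ge\eta^2e^{-80\psi(T)}/32$. ∎

## 4 A matching algorithm

**Theorem 5.** *Let $\kappa,L\ge1$. In every dimension, there are equivariant reweighting methods that reach $\operatorname{gap}(\hat S)\le e^{-L}$ in*

*(i) $O(N(L))$ passes on every warm weighted data set;*

*(ii) $O(\kappa^{5/6}+N(L))$ passes on every weighted data set.*

Both methods take Newton steps computed by conjugate gradients. The useful fact is that the data term of the Hessian has trace $\kappa$, whatever the data.

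**Lemma 6.** *Given $B$ and a matrix $S$ with $\lambda(S)\le\ell\le1/8$, one can compute $S'$ with $\lambda(S')\le3\ell^2$ equivariantly in $2\lceil N(\log(2/\ell))\rceil+1$ passes.*

*Proof.* In the variable $Z=S^{-1/2}ES^{-1/2}$, the Hessian is the identity plus

$$\mathcal A(Z)=\kappa\int(z^\top Zz)\,zz^\top d\mu,\qquad z=\frac{S^{1/2}x}{|S^{1/2}x|}.$$

This operator is positive semidefinite and has trace $\kappa$. Applying it takes one pass.

Let $k=\lceil N(\log(2/\ell))\rceil$. At most $k$ eigenvalues $\xi_j$ of the Hessian exceed $1+\kappa/k$. Multiply $\prod_j(1-\xi/\xi_j)$ by the Chebyshev polynomial of degree $k$ for $[1,1+\kappa/k]$, normalized to equal one at zero. The product has degree at most $2k$. On the whole spectrum its absolute value is at most

$$2\left(\frac{\sqrt{1+\kappa/k}-1}{\sqrt{1+\kappa/k}+1}\right)^k\le2e^{-\psi(k)}\le\ell.$$

Therefore $2k$ conjugate gradient steps from zero give a matrix $E$ with

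$$\|\nabla F(S)+\nabla^2F(S)E\|_S^*\le\ell^2.$$

The iterate $E$ is an orthogonal projection of the Newton step in the norm (2.2), so $\|E\|_S\le\ell$. Proposition 1(iii) gives $\lambda(S+E)\le(\frac87+\frac{64}{49})\ell^2\le3\ell^2$. ∎

*Proof of Theorem 5.* The function $\psi(T)/T$ increases and $\psi(T)/T^{3/2}$ decreases. Hence

$$t^{2/3}N(L)\le N(tL)\le tN(L)\qquad(t\ge1,\ L>0).\tag{4.1}$$

Also $N(1)\ge1$.

(i) On warm data, Proposition 1(i) gives $\lambda(S_0)\le1/8$. Apply Lemma 6 successively with $\ell_j=\frac13(3/8)^{2^j}$, for $j=0,1,\dots$, and stop once $\ell_j^2\le e^{-L}$. Proposition 1(ii) then bounds the gap. Step $j$ costs $O(N(2^j))$ passes, and we stop with $2^j=O(L)$. By (4.1), the total is $O(N(L))$.

(ii) For $0\le\tau\le\kappa$, let $F_\tau$ be (2.1) with $\kappa$ replaced by $\tau$. Define $\|\cdot\|_{S,\tau}$ and $\lambda_\tau$ accordingly. Lemma 6 applies to $F_\tau$ at no greater cost.

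The norms increase with $\tau$, and (2.2) gives

$$\Bigl(\int\frac{x^\top Ex}{x^\top Sx}\,d\mu\Bigr)^2\le\frac{\|E\|_{S,\tau}^2}{1+\tau}.$$

Thus $\lambda_{\tau'}(S)\le\lambda_\tau(S)+(\tau'-\tau)/\sqrt{1+\tau}$ for $\tau'\ge\tau$.

Start at $B^{-1}$, which minimizes $F_0$. Whenever $\lambda_\tau(S)\le1/16$, increase $\tau$ to $\min\{\kappa,\tau+\sqrt{1+\tau}/16\}$ and apply Lemma 6 with $\ell=1/8$. This restores the bound $1/16$. We reach $\tau=\kappa$ after $O(\sqrt\kappa)$ steps of $O(\kappa^{1/3})$ passes each, and finish as in (i). ∎

**Corollary 7.** *Let $\kappa\ge1$ and $L\ge24$. In the worst case over dimensions and warm data, the best equivariant reweighting method takes $\Theta(N(L))$ passes to reach gap $e^{-L}$. If also $L\ge\kappa^{3/4}$, the same holds over all data.*

*Proof.* If $T$ passes always suffice, Theorem 2 gives $\psi(T)\ge L/160$. Then $T\ge N(L)/160$ by (4.1). The upper bounds follow from Theorem 5, since $N(\kappa^{3/4})\asymp\kappa^{5/6}$. ∎

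## 5 A lower bound without equivariance

The cycle hides its structure only from methods that respect its symmetries. One might hope that a cleverly chosen weight, which returns about $q^2/2$ exact numbers, could reveal a good preconditioner for any data. The next theorem rules this out for deterministic methods.

**Theorem 8.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there is a dimension $q$ in which every reweighting method with at most $c\kappa^{1/62}$ passes has $\operatorname{gap}(\hat S)\ge10^{-4}$ on some weighted data set. If the weights $w_t$ take only rational values, the data can be taken to be an unweighted sample.*

We will build a chain out of hidden parity constraints on $\{-1,1\}^q$. Each new constraint has to be imposed without changing any earlier answer. The following lemma makes this possible.

**Lemma 9.** *Let $\Omega\subset\{-1,1\}^q$ be defined by constraints $\prod_{i\in A}z_i=-1$ on disjoint blocks $A$ of size four, and give $\Omega$ the uniform measure. Let $\mathcal W$ be a space of functions on $\Omega$ of dimension at most $d$, where $d\ge1$, and put*

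$$\mathcal F=\operatorname{span}\{w(z)z_iz_j:w\in\mathcal W,\ 1\le i,j\le q\}.$$

*Fix at least $q/2\ge4$ coordinates outside the blocks. Let $\chi$ be the product of a uniformly random set of four of them. Then*

$$\mathbb E_\chi\operatorname{dist}_{L^1}(\chi,\mathcal F)\ge1-Cd\,q^{-1/6}.$$

*Proof.* See Appendix A. ∎

We prove Theorem 8 in the next two subsections. By adding passes, we may assume that the method makes exactly $T=\lfloor c\kappa^{1/62}\rfloor$ of them. Put

$$M=T+1,\qquad q=\lfloor\sqrt\kappa/M\rfloor,\qquad r=\kappa/q^2\in[M^2,4M^2].$$

Choosing $c$ small and then $\kappa_0$ large makes both $M$ and $q/M^{30}$ exceed any given constant.

### 5.1 Two data sets with the same answers

Draw disjoint pairs of coordinates $P_1,\dots,P_{3M-1}$ uniformly at random. For $P_t=\{i,j\}$, let

$$\chi_t=z_iz_j,\qquad H_t=e_ie_j^\top+e_je_i^\top.$$

We maintain two probability measures $\nu^0,\nu^1$ on the cube, both initially uniform. Each supplies half of the data. With $\sigma=1+\kappa/q$ and $\beta=2r/\sqrt M<\sigma$, a point $z$ of $\nu^j$ represents the observation $x^j(z)$, where

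$$x^0(z)=\sqrt{\sigma-\beta\chi_1(z)}\;z,\qquad x^1(z)=\sqrt\sigma\,z.$$

Each $\nu^j$ is the sum of a *frozen* part and an *active* part $\theta\,\mathrm{Unif}(\Omega)$. Here $0\le\theta\le1$ and $\Omega$ is as in Lemma 9. Initially nothing is frozen.

Stage $t=1,\dots,3M-2$ acts on $\nu^j$ with $j=t\bmod2$, as follows.

1. Put $w_0=1$. Let $\mathcal W$ be spanned by the functions $\theta(z)w_s(x^j(z))$ with $0\le s\le\min(t-1,T)$. If $j=0$, include also their products with $\chi_1$. Then $\dim\mathcal W\le2M$. Form $\mathcal F$ as in Lemma 9.
2. Let $\chi=-\chi_t\chi_{t+1}$ and $\delta_t=1-\operatorname{dist}_{L^1}(\chi,\mathcal F)$. By linear programming duality, there is $g\perp\mathcal F$ with $|g|\le1$ and $\mathbb E_\Omega[g\chi]=1-\delta_t$. Choose such a $g$ by a fixed rule.
3. Replace the active part by $\theta(1+g)\mathrm{Unif}(\Omega)$. Freeze the portion on $\{\chi=-1\}$. Its mass is at most $\mathbb E_\Omega|g-\chi|=\delta_t$. The remainder is active on $\Omega\cap\{\chi=1\}$, with density $\theta(1+g)/2\in[0,1]$.
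4. If $t\le T$, answer pass $t$ using the current data.

Since $g\perp\mathcal F$, no stage changes the total mass or an earlier answer. Writing $\nu=(\nu^0+\nu^1)/2$, the constraints coming from $w_0$ also preserve

$$\int zz^\top d\nu=I,\qquad B=\sigma I-\tfrac\beta2H_1.\tag{5.1}$$

If the weights are rational, each $g$ solves a rational linear program and can be chosen rational. All masses are then rational.

Answer $s$ depends only on $P_1,\dots,P_{s+1}$, so the weight $w_s$ depends only on $P_1,\dots,P_s$. The measure treated at stage $t$ was last changed at stage $t-2$, if at all. Hence $\Omega$ and $\mathcal F$ at stage $t$ depend only on $P_1,\dots,P_{t-1}$.

Given these pairs, $P_t\cup P_{t+1}$ is a uniform set of four unused coordinates. Lemma 9 gives $\mathbb E\delta_t\le CMq^{-1/6}$. We can therefore fix the pairs so that

$$\Delta:=\sum_t\delta_t\le CM^2q^{-1/6}.\tag{5.2}$$

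Our two data sets are those present after stage $p-1$, for $p=M$ and $p=3M-1$. They give the same $T$ answers, so the method has the same output on both.

### 5.2 The two solutions are far apart

Fix either value of $p$. Let $\bar\nu$ be the average of the uniform measures on the two current sets $\Omega$. One of these sets satisfies $\chi_t=-\chi_{t+1}$ for all odd $t<p$, and the other for all even $t<p$. Therefore

$$\int\chi_t\,zz^\top d\bar\nu=H_t-\tfrac12H_{t-1}-\tfrac12H_{t+1}\qquad(1\le t\le p),\tag{5.3}$$

where terms with index $0$ or $p+1$ are omitted. By construction,

$$\nu=\bar\nu+\nu^+-\nu^-,\qquad 0\le\nu^+\le\nu,\qquad 0\le\nu^-\le\bar\nu,$$

and both $\nu^+$ and $\nu^-$ have mass at most $\Delta$.

*An approximate solution.* Define $\omega>0$ by $2\cosh\omega-2=1/r$, so that $\omega\le1/M$. Put

$$u_t=\frac1{\sqrt M}\,\frac{\sinh(\omega(p+1-t))}{\sinh(\omega(p+1))},\qquad H=\sum_{t=1}^pu_tH_t,\qquad S=I+H,\qquad y=z^\top Hz.$$

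Then $u_0=\beta/(2r)$, $u_{p+1}=0$, and $u_t+r(2u_t-u_{t-1}-u_{t+1})=0$. By (5.3),

$$H-\tfrac\beta2H_1+r\int y\,zz^\top d\bar\nu=0.$$

On the other hand, (5.1) gives

$$\nabla F(S)=I-S^{-1}-\tfrac\beta2H_1+r\int\frac y{1+y/q}\,zz^\top d\nu.$$

Subtracting the first identity from the second, we get

$$\nabla F(S)=-H^2S^{-1}-r\int\frac{y^2}{q+y}zz^\top d\nu+r\int y\,zz^\top d\nu^+-r\int y\,zz^\top d\nu^-.\tag{5.4}$$

*The gradient is small.* We have $\|H\|_{\rm op}\le M^{-1/2}$ and $\|H\|_F\le\sqrt6$, and $|y|\le6\sqrt M$ on the whole cube.

On the support of $\bar\nu$ we have the better bound $|y|\le6/\sqrt M$. Indeed, all but at most two terms of $y=2\sum_tu_t\chi_t$ form adjacent pairs of opposite sign there, and $u_t$ is decreasing.

Let $\|E\|_S\le1$ and $f(z)=z^\top Ez$. Since $S\preceq2I$, formula (2.2) gives

$$\|E\|_F\le2,\qquad r\int f^2d\nu\le4.$$

In particular, $(\operatorname{tr}E)^2=(\int f\,d\nu)^2\le4$.

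On either set $\Omega$, a monomial $z_iz_j$ with $i<j$ has mean zero. It agrees up to sign with at most one other such monomial and is orthogonal to the rest. Hence

$$\int f^2d\bar\nu\le(\operatorname{tr}E)^2+4\|E\|_F^2\le20.$$

Now pair each of the four terms in (5.4) with $E$ and apply Cauchy–Schwarz. This gives

$$\lambda(S)\le C\Bigl(\frac1{\sqrt M}+\frac{M\sqrt r}q+\sqrt{Mr\Delta}+r\sqrt{\frac\Delta M}\Bigr)\le C\Bigl(\frac1{\sqrt M}+\frac{M^2}q+\sqrt{M^3\Delta}\Bigr).$$

By (5.2), $M^3\Delta\le C(M^{30}/q)^{1/6}$. Our choice of constants therefore ensures $\lambda(S)\le1/100$. Proposition 1(ii) gives $\|S^*-S\|_F\le2/99$, and so $S^*\preceq2I$.

*Comparison.* For $p=M$, the matrix $H$ has no component along $H_{M+1},\dots,H_{2M}$. For $p=3M-1$, each of these coefficients is at least

$$\frac1{\sqrt M}\frac{\sinh(\omega M)}{\sinh(3\omega M)}\ge\frac1{9\sqrt M}.$$

The two minimizers are thus at Frobenius distance at least $\sqrt2/9-4/99>1/10$. The common output is at distance at least $1/20$ from one of them. On that data set, Proposition 1(i) gives $\operatorname{gap}(\hat S)\ge\phi(1/40)>10^{-4}$. This proves Theorem 8. ∎

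**Remark 10.** For unweighted samples, some restriction on the weights is necessary in Theorem 8. If the numbers $w(x)|x|^2$ are linearly independent over $\mathbb Q$, then the single number $\operatorname{tr}R(w)$ determines the empirical distribution.

## 6 Discussion and future work

No deterministic reweighting method can fit the EGD, in every dimension, with a number of passes that is bounded or polylogarithmic in $\kappa$. For equivariant methods on warm data, Corollary 7 determines the optimal dependence on both $\kappa$ and the accuracy.

Three gaps remain. For constant accuracy on arbitrary data, the exponent for equivariant methods lies between $1/3$ and $5/6$. Without equivariance, the exponent on arbitrary data lies between $1/62$ and $5/6$, and we have not tried to optimize the former. Finally, our lower bounds do not cover randomized methods or the nonconcave case $a<q/2$.

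## Appendix A. Proof of Lemma 9

Lemma 9 bounds an average $L^1$ width, a quantity studied for orthonormal systems by Malykhin [16]. The idea of rescaling points and then applying a spectral bound is Forster's [15]. For about $q^4$ characters, that idea alone handles spaces of dimension well below $q^2$. Our space can have dimension of order $dq^2$, so we must also use its product structure.

We use three published results.

- **Existence of the $t$-estimate of scatter** [2]. Let $v$ be uniform on a finite list of vectors in $\mathbb R^k$, and let $K>k$. Suppose $\Pr(v\notin V)>(k-\dim V)/K$ for every proper subspace $V$. Then some invertible linear image $u$ of $v$ satisfies $\mathbb E[uu^\top/(1+|u|^2/K)]=I$. Up to scaling, this is the likelihood equation with $K-k$ degrees of freedom.
- **Bonami's inequality** [17, Chapter 9]. A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_4\le3^{k/2}\|f\|_2$.
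- **Projections of finite codimension** [18, Section III.B]. In a finite-dimensional normed space, every subspace of codimension $k$ is the range of a projection of norm at most $2+\sqrt k$.

We first show that any space of functions becomes well conditioned after a slight damping.

**Lemma 11.** *Let $\mathcal W$ be a space of functions of dimension at most $d$ on a finite set with the uniform measure, and let $K>d$. There is a function $\rho$ with $0\le\rho\le1$ and $\mathbb E(1-\rho)\le d/K$ such that $\rho\mathcal W$ has an orthonormal basis $(v_s)$ with $\sum_sv_s^2\le K$ everywhere.*

*Proof.* Let $w$ be the vector formed by a basis of $\mathcal W$. Among the subspaces $V$ that minimize

$$\Pr(w\notin V)+\dim V/K,$$

choose one of least dimension $k$. Comparison with the whole space gives $\Pr(w\notin V)\le(d-k)/K$.

Comparison with the proper subspaces of $V$ shows that $w\mathbf 1\{w\in V\}$, viewed as a vector in $V$, satisfies the existence condition above. Let $u$ be the resulting linear image, with $u=0$ if $k=0$. Put

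$$\rho=\mathbf 1\{w\in V\}(1+|u|^2/K)^{-1/2},\qquad v=\rho u.$$

The coordinates of $v$ form an orthonormal basis of $\rho\mathcal W$, and $|v|^2\le K$. Finally,

$$\mathbb E(1-\rho)\le\mathbb E(1-\rho^2)=\Pr(w\notin V)+\mathbb E|v|^2/K\le d/K.\qquad∎$$

*Proof of Lemma 9.* Put $K=q^{1/6}$. We may assume $d<K$, since otherwise the claim is trivial. Apply Lemma 11 to $\mathcal W$, obtaining $\rho_1$ and $(v_s)$.

Two multilinear monomials agree up to sign on $\Omega$ if their index sets differ by a union of blocks. Otherwise they are orthogonal. Let $\mathcal Q$ contain one representative of each class among $1$ and the $z_iz_j$. The functions $v_s\xi$ with $\xi\in\mathcal Q$ span $\rho_1\mathcal F$. Let $G$ be their Gram matrix.

**Step 1: $G$ has few small eigenvalues.** We claim that a nonconstant character on $\Omega$ equals $\pm\xi\xi'$ for at most $32q$ ordered pairs in $\mathcal Q^2$.

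If there is such a pair, the character has an index set $A$ of size at most four. Let $A^+$ be the union of $A$ and the blocks that meet it, so $|A^+|\le16$. Every equivalent index set meets $A^+$, since otherwise $A$ would be a union of blocks and the character would be constant. Thus $\xi$ or $\xi'$ uses an index from $A^+$. Each of the two determines the other, which proves the claim.

The blocks of $G$ with $\xi=\xi'$ are identity matrices. By the claim and Bessel's inequality,

$$\|G-I\|_F^2=\sum_{s,s'}\sum_{\xi\ne\xi'}\bigl(\mathbb E[v_sv_{s'}\xi\xi']\bigr)^2\le32q\,\mathbb E|v|^4\le32qKd.$$

So at most $D=128dq^{7/6}$ eigenvalues of $G$ are below $1/2$. The remaining eigenvectors, used as coefficient vectors, span a subspace $\mathcal F_1\subset\rho_1\mathcal F$ of codimension at most $D$.

**Step 2: comparison of norms on $\mathcal F_1$.** Each $f\in\mathcal F_1$ has the form $\sum_sv_sp_s$, where $p_s\in\operatorname{span}\mathcal Q$ and $\sum_s\|p_s\|_2^2\le2\|f\|_2^2$.

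Eliminating one coordinate from each block makes $p_s$ a polynomial of degree at most six in independent signs. Since $f^2\le K\sum_sp_s^2$, Bonami's inequality gives

$$\|f\|_4^2\le K\sum_s\|p_s\|_4^2\le CK\|f\|_2^2.$$

Together with Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, this yields

$$\|f\|_2\le CK\|f\|_1\qquad(f\in\mathcal F_1).\tag{A.1}$$

**Step 3: the remaining directions.** Choose a projection of $\rho_1\mathcal F$ onto $\mathcal F_1$ whose $L^1$ operator norm is at most $2+\sqrt D$. Its kernel $\mathcal F_2$ has dimension at most $D$.

Apply Lemma 11 to $\mathcal F_2$ with parameter $K'=DK/d=128q^{4/3}$. We obtain $\rho_2$ with $\mathbb E(1-\rho_2)\le d/K$, such that $\|\rho_2f\|_\infty\le\sqrt{K'}\|\rho_2f\|_2$ for $f\in\mathcal F_2$. Consequently,

$$\|\rho_2f\|_2\le\sqrt{K'}\,\|f\|_1\qquad(f\in\mathcal F_2).\tag{A.2}$$

None of these choices depends on $\chi$.

**Step 4: averaging over $\chi$.** Let $f\in\mathcal F$ be a best $L^1$ approximation to $\chi$. Comparison with zero shows that $\|f\|_1\le2$. Write $\rho_1f=f_1+f_2$, where $f_i\in\mathcal F_i$ and $\|f_i\|_1\le C\sqrt D$.

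Let $\Pi_i$ be the orthogonal projection onto $\rho_2\mathcal F_i$. By (A.1) and (A.2),

$$\begin{aligned}
\|\chi-f\|_1&\ge\mathbb E[\rho_1\rho_2\,\chi(\chi-f)]\\
&\ge1-\frac{2d}K-C\sqrt D\,\bigl(K\|\Pi_1\chi\|_2+\sqrt{K'}\,\|\Pi_2\chi\|_2\bigr).
\end{aligned}$$

The possible choices of $\chi$ form an orthonormal family of at least $cq^4$ functions. The ranks of $\Pi_1$ and $\Pi_2$ are at most $dq^2$ and $D$. Bessel's inequality therefore gives

$$\mathbb E_\chi\|\Pi_1\chi\|_2\le\frac{C\sqrt d}q,\qquad\mathbb E_\chi\|\Pi_2\chi\|_2\le\frac{C\sqrt D}{q^2}.$$

Substituting the values of $K$, $K'$ and $D$, we obtain

$$1-\mathbb E_\chi\operatorname{dist}_{L^1}(\chi,\mathcal F)\le2dq^{-1/6}+Cdq^{-1/4}+Cdq^{-1/6},$$

which proves the lemma. ∎
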